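\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\def\BSigma{\boldsymbol{\Sigma}}
\def\tht{\boldsymbol{\theta}}
\def\thz{\boldsymbol{\theta}_0}
\def\thn{\boldsymbol{\hat\theta}_n}
\def\ths{\boldsymbol{\hat\theta}_n^*}
\def\bphi{\boldsymbol{\phi}}
\def\bb{\mathbf{b}}
\def\bc{\mathbf{c}}
\def\bH{\mathbf{H}}
\def\tr{\mathbf{t}}
\def\ii{\mathrm{i}}
\def\ssum{\sum_{i=1}^{n}}
\newcommand{\qed}{\hspace*{\fill}Q.E.D.\medskip}
\newcommand{\head}[1]{\medskip\noindent{\it\underline{#1}:}}

\title{A Short Proof of the Asymptotic Normality\\ of Recycled Least Squares Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short, self-contained proof of the theorem of Boukai and Zhang (2018) that, in nonlinear regression, the randomly weighted ({\it recycled}) least squares estimate almost surely reproduces the limiting distribution of the ordinary one. Their argument rests on a uniform strong law and on a central limit theorem for permutation statistics. We use neither. Since the weights are nonnegative, a scalar strong law at the true parameter suffices. Since the fitted scores sum to zero, normality follows by interchanging two weights. The hypotheses are unchanged, and in particular the errors need only a finite variance.
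\end{abstract}

\section{Introduction}

The exact distribution of a least squares estimate is seldom available when the regression function is nonlinear, so inference has to proceed through an approximation. Consider the model
\begin{equation}\label{model}
y_i=f_i(\thz)+\epsilon_i,\qquad i=1,\dots,n,
\end{equation}
where $f_i(\tht)=f(\mathbf{x}_i;\tht)$ with fixed inputs $\mathbf{x}_i$. Each $f_i$ is continuous on a compact set $\Theta\subset\mathbb{R}^p$, the true value $\thz$ is interior to $\Theta$, and the errors are i.i.d.\ with mean $0$ and variance $\sigma^2<\infty$. The least squares estimator (LSE) $\thn$ minimizes
\begin{equation}\label{Q}
Q_n(\tht):=\ssum (y_i-f_i(\tht))^2 .
\end{equation}
Jennrich (1969) gave conditions for its strong consistency, and Wu (1981) showed that a strongly consistent LSE satisfies, under {\it Assumption A} below,
\begin{equation}\label{wu}
\sqrt n(\thn-\thz)\Rightarrow{\cal N}_p(\mathbf 0,\sigma^2\BSigma_0).
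\end{equation}

A second approximation comes from multiplying the terms of (\ref{Q}) by exchangeable random weights and minimizing again. This includes the bootstraps of Efron (1979) and Rubin (1981); general weights are treated by Mason and Newton (1992), Pr{\ae}stgaard and Wellner (1993) and Chatterjee and Bose (2005). Boukai and Zhang (2018) call the new minimizer the {\it recycled} estimate. Their main result, Theorem 2 there, asserts that its conditional distribution is an almost surely consistent estimate of the sampling distribution of $\thn$. Our purpose is to prove that theorem simply, from textbook probability alone.

Section 2 sets out the notation and the conditions on the model. Section 3 introduces the weights and states the theorem. Section 4 compares our argument with earlier ones and identifies the ideas it borrows. The whole proof is in Section 5.

\section{On the Least Squares Estimator}

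We write $|\cdot|$ for the Euclidean norm of a vector or of the entries of a matrix. At an interior point of $\Theta$, the LSE solves the normal equations $\ssum\bphi_i(\thn)=\mathbf 0$, where $\bphi_i(\tht):=-(y_i-f_i(\tht))\nabla f_i(\tht)$. By (\ref{model}), the matrix of partial derivatives of $\bphi_i$ is
\begin{equation}\label{jac}
\nabla\bphi_i(\tht)=\nabla f_i(\tht)\nabla f_i(\tht)^\tr+[f_i(\tht)-f_i(\thz)]\nabla^2f_i(\tht)-\epsilon_i\nabla^2f_i(\tht).
\end{equation}
Put $\BSigma_n^{-1}(\tht):=\frac1n\ssum\nabla f_i(\tht)\nabla f_i(\tht)^\tr$. Boukai and Zhang (2018) adopt the following conditions from Wu (1981).

\head{Assumption A} {\it For some $\delta>0$, with $\Theta_\delta:=\{\tht\in\Theta:|\tht-\thz|\le\delta\}$,
\begin{enumerate}
\item every $f_i$ has first and second partial derivatives on $\Theta_\delta$;
\item $\BSigma_n^{-1}(\thz)$ has a positive definite limit $\BSigma_0^{-1}$;
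\item $\BSigma_n^{-1}(\tht)\to\BSigma_0^{-1}$ as $n\to\infty$ and $\tht\to\thz$ jointly;
\item the numbers $m_{i:jk}:=\sup_{\Theta_\delta}|\partial_j\partial_kf_i|$ satisfy $\ssum m_{i:jk}^2=O(n)$ for all $j,k$;
\item for each pair $(j,k)$, either $\sum_{i=1}^\infty m_{i:jk}^2<\infty$, or there is an $M$ such that, for all $i$, $\partial_j\partial_kf_i$ is Lipschitz on $\Theta_\delta$ with constant $Mm_{i:jk}$.
\end{enumerate}}

For a unit vector $\bc\in\mathbb{R}^p$, the distribution to be estimated is
\[
F_n(u):=P({\cal R}_{n,c}\le u),\qquad\text{where}\quad
{\cal R}_{n,c}:=\frac{\sqrt n\,\bc^\tr(\thn-\thz)}{\sqrt{\bc^\tr\BSigma_n(\thz)\bc}} .
\]

\section{Random Weights and the Recycled Estimator}

For each $n$, let $w_1,\dots,w_n$ be exchangeable nonnegative random variables with mean $1$ and variance $\tau_n^2>0$, and put $W_i:=(w_i-1)/\tau_n$. Their dependence on $n$ is suppressed.

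\head{Assumption W} {\it
\begin{enumerate}
\item The weights are independent of $(\epsilon_1,\dots,\epsilon_n)$.
\item As $n\to\infty$, $\ \tau_n^2=o(n)$, $\ E(W_1W_2)=O(1/n)$, $\ E(W_1^2W_2^2)\to1$ and $E(W_1^4)=O(1)$.
\end{enumerate}}

The {\it recycled} estimator $\ths$ minimizes $\ssum w_i(y_i-f_i(\tht))^2$, so at an interior point it solves $\ssum w_i\bphi_i(\ths)=\mathbf 0$. Let $P^*$ and $E^*$ denote probability and expectation given the sample, and set
\[
F_n^*(u):=P^*({\cal R}^*_{n,c}\le u),\qquad\text{where}\quad
{\cal R}^*_{n,c}:=\frac{\sqrt n\,\bc^\tr(\ths-\thn)}{\tau_n\sqrt{\bc^\tr\BSigma_n(\thn)\bc}} .
\]

\head{Assumption B} {\it For all $j,k$, $\ \ssum m_{i:jk}^4=O(n)$ and $\ \ssum\sup_{\Theta_\delta}|\partial_jf_i|^4=O(n)$.}

\begin{thm}[Boukai and Zhang (2018), Theorem 2]\label{main}
Suppose that Assumptions A, B and W hold, and that $\thn$ and $\ths$ are strongly consistent for $\thz$. Then, for almost every sample sequence, ${\cal R}^*_{n,c}\Rightarrow{\cal N}(0,\sigma^2)$ under $P^*$, and
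\[
\sup_u|F_n^*(u)-F_n(u)|\to0 .
\]
\end{thm}

\noindent{\bf Remark 1:} Consistency of the two estimators is a hypothesis in the original statement as well. Boukai and Zhang study it separately in their Theorem 1, which we do not use. Of $\ths$ we need only that, almost surely,
\begin{equation}\label{cons}
P^*(|\ths-\thz|>r)\to0\qquad\text{for every }r>0 .
\end{equation}
Strong consistency implies (\ref{cons}) by dominated convergence for conditional expectations: if $|Y_n|\le1$ and $Y_n\to0$ a.s., then $E(Y_n\mid\epsilon_1,\dots,\epsilon_n)\to0$ a.s.

\medskip
\noindent{\bf Remark 2:} Boukai and Zhang write the last part of W.2 as $E(W_i^4)<\infty$, and use it in their Lemma 3 as a bound uniform in $n$. It has to be read that way. Independent weights that equal $0$ or $2$ with probability $n^{-2}$ each, and $1$ otherwise, have finite fourth moments and meet the other conditions. Yet with probability tending to one they all equal $1$, and nothing is resampled.

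\section{Comparison and Discussion}

The proof of Boukai and Zhang (2018) is the only one we know of for the theorem in this form. It passes through seven lemmas (their Lemmas 1--3 and 5--8) and imports three results. These are the uniform strong law of Wu (1981), which comes from a strong law in a space of continuous functions; the limit (\ref{wu}); and Lemma 4.6 of Pr{\ae}stgaard and Wellner (1993), which comes from the permutation central limit theorem of H\'ajek (1961).

The closest other result is Theorem 3.2 of Chatterjee and Bose (2005), whose conditions on the weights are essentially {\it Assumption W}. It also invokes the Pr{\ae}stgaard--Wellner lemma. In the present model it requires third derivatives of the $f_i$, and it gives convergence in probability for a suitably chosen root. The later results of Boukai and Zhang (2019) on mixed effects models, and of Lin and Han (2026) on cross-fitted estimators, likewise give convergence in probability.

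Like these authors, we linearize the estimating equations. The three imported results are then avoided by two observations.

\begin{itemize}
\item[i)] As $w_i\ge0$ and $Ew_i=1$, the oscillation of the weighted Hessian near $\thz$ is controlled by a first moment, whatever the size of $\tau_n$. A strong law is thus needed only at the point $\thz$, and the same bound also yields (\ref{wu}). Domination of this kind is classical; see Cram\'er (1946). The strong law we need, Lemma \ref{slln}, is a special case of a theorem of Baxter, Jones, Lin and Olsen (2004), and we prove it by Kolmogorov's truncation.

\item[ii)] By the normal equations, the weighted score is a combination of differences $W_j-W_k$. By exchangeability, such a difference is orthogonal to every bounded function of the other weights. This takes the place of independence in the method of Stein (1972), which we use in the characteristic function form of Tikhomirov (1980). The statement so obtained, Lemma \ref{clt}, is known from Pr{\ae}stgaard and Wellner (1993). Transpositions were applied to permutation statistics by Ho and Chen (1978) and Bolthausen (1984), and together with characteristic functions by Roos (2020). Applied directly to the weights, they give a brief computation that calls for just the moments listed in W.2.
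\end{itemize}

The shorter route also covers three points that the original argument leaves open. Its Lemma 6 computes a conditional variance as though the intermediate point of the expansion were fixed, whereas that point depends on the weights; our bound (\ref{hess}) holds at all points at once. Its Lemma 7 disposes of a weighted average of the $\epsilon_i^2-\sigma^2$ by the Cauchy--Schwarz inequality, where a strong law is needed. Its Lemma 8 does not check that the largest coefficient is negligible.

\section{Technical Details and Proofs}

Throughout, $C$ is a constant that may change from line to line but does not depend on $i$, $n$ or $\tht$. The first lemma concerns the errors and the second the weights.

\begin{lemma}\label{slln}
Let $X_1,X_2,\dots$ be i.i.d.\ and integrable with mean $0$, and let $b_1,b_2,\dots$ be constants with $\ssum b_i^2\le Kn$ for all $n$. Then $\frac1n\ssum b_iX_i\to0$ a.s.
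\end{lemma}

\head{Proof} Let $Y_i:=X_iI[|X_i|\le i]$. By the Borel--Cantelli lemma, almost surely $Y_i=X_i$ for all large $i$. Also $EY_i\to0$, so $\frac1n\ssum b_iEY_i\to0$ by the Cauchy--Schwarz inequality. For $x>0$, summing over the blocks $2^kx\le i<2^{k+1}x$, $k\ge0$, gives $\sum_{i\ge x}b_i^2/i^2\le4K/x$. Hence
\[
\sum_{i=1}^\infty\frac{Var(b_iY_i)}{i^2}\le E\Big[X_1^2\sum_{i\ge|X_1|}\frac{b_i^2}{i^2}\Big]\le4K\,E|X_1|<\infty ,
\]
and Kolmogorov's criterion gives $\frac1n\ssum b_i(Y_i-EY_i)\to0$ a.s. \qed

Expanding the square and using W.2, we have for any constants $b_i$,
\begin{equation}\label{L2}
E\Big(\ssum b_iW_i\Big)^2\le\big(1+n|E(W_1W_2)|\big)\ssum b_i^2\le C\ssum b_i^2 .
\end{equation}

\begin{lemma}\label{clt}
For each $n$ let $a_1,\dots,a_n$ be constants with $\sum_ja_j=0$. If $\sum_ja_j^2\to v<\infty$ and $\max_j|a_j|\to0$, then under Assumption W, $\ S:=\sum_ja_jW_j\Rightarrow{\cal N}(0,v)$.
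\end{lemma}

\head{Proof} Put $T_{jk}:=a_jW_j+a_kW_k$. For $j\ne k$, the sum $S-T_{jk}$ involves neither $W_j$ nor $W_k$, so interchanging these two shows that
\[
E\big[(W_j-W_k)e^{\ii t(S-T_{jk})}\big]=0 .
\]
For $j=k$ this is trivial. Since $\sum_ja_j=0$, we have $S=\frac1n\sum_{j,k}a_j(W_j-W_k)$. Therefore $\psi(t):=Ee^{\ii tS}$ satisfies
\begin{equation}\label{ode}
\psi'(t)=\frac{\ii}{n}\sum_{j,k}a_jE\big[(W_j-W_k)(1-e^{-\ii tT_{jk}})e^{\ii tS}\big]=-t\,E\big[Ve^{\ii tS}\big]+\rho(t),
\end{equation}
where, with $\bar W:=\frac1n\sum_kW_k$ and using $\sum_ja_j=0$ again,
\[
V:=\frac1n\sum_{j,k}a_j(W_j-W_k)T_{jk}=\sum_ja_j^2W_j^2-\bar W\sum_ja_j^2W_j+\frac{S^2}{n}.
\]
As $|1-e^{-\ii x}-\ii x|\le x^2/2$ and $E|W_1|^3=O(1)$, H\"older's inequality bounds the remainder:
\[
|\rho(t)|\le\frac{Ct^2}{n}\sum_{j,k}|a_j|(a_j^2+a_k^2)\le Ct^2\max_j|a_j| .
\]
By (\ref{L2}), $E\bar W^2=O(1/n)$ and $ES^2=O(1)$, so the last two terms of $V$ tend to $0$ in $L^1$. The first term has mean $\sum_ja_j^2\to v$ and variance at most
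\[
E(W_1^4)\sum_ja_j^4+|E(W_1^2W_2^2)-1|\Big(\sum_ja_j^2\Big)^2\to0 .
\]
Thus $E|V-v|\to0$. By (\ref{ode}), the derivative of $e^{vt^2/2}\psi(t)$ tends to $0$ uniformly on bounded intervals. Since $\psi(0)=1$, it follows that $\psi(t)\to e^{-vt^2/2}$ for every $t$. \qed

\head{Proof of Theorem \ref{main}}

\medskip\noindent{\it Step 1: Fixing the sample.} Let $U$ be a cube centered at $\thz$, with edges parallel to the axes, contained in the interior of $\Theta_\delta$. Put
\[
L_i:=1+\sup_{\Theta_\delta}\big(|\nabla f_i|+|\nabla^2f_i|\big),\qquad Z_i:=L_i^2+|\epsilon_i|L_i .
\]
By {\it Assumption B}, $\ssum L_i^4=O(n)$. On $U$, both $f_i$ and $\nabla f_i$ are Lipschitz with constant $CL_i$. By A.5, each entry of $\nabla^2f_i$ either is Lipschitz with constant $CL_i$ or tends uniformly to $0$ as $i\to\infty$. So by (\ref{jac}) there are constants $\eta_i\to0$ such that, for all $\tht\in U$,
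\begin{equation}\label{env}
|\nabla\bphi_i(\tht)|\le CZ_i,\qquad|\nabla\bphi_i(\tht)-\nabla\bphi_i(\thz)|\le CZ_i\big(|\tht-\thz|+\eta_i\big).
\end{equation}
Apply Lemma \ref{slln} with $X_i=\epsilon_i$ and $b_i$ an entry of $\nabla^2f_i(\thz)$. Apply it again with $X_i=\epsilon_i^2-\sigma^2$ and $b_i$ either an entry of $\nabla f_i(\thz)\nabla f_i(\thz)^\tr$ or $L_i^2$. In each case $|b_i|\le L_i^2$. Together with A.2 this gives, almost surely,
\begin{equation}\label{as}
\frac1n\ssum\nabla\bphi_i(\thz)\to\BSigma_0^{-1},\quad
\frac1n\ssum\bphi_i(\thz)\bphi_i(\thz)^\tr\to\sigma^2\BSigma_0^{-1},\quad
\frac1n\ssum Z_i^2=O(1).
\end{equation}
Fix a sample sequence for which (\ref{cons}) and (\ref{as}) hold and $\thn\to\thz$. In Steps 2 and 3 only the weights are random.

\medskip\noindent{\it Step 2: Linearization.} Let $\bH_n(\tht):=\frac1n\ssum w_i\nabla\bphi_i(\tht)$. Since $w_i\ge0$, (\ref{env}) gives
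\begin{equation}\label{hess}
|\bH_n(\tht)-\BSigma_0^{-1}|\le\alpha_n+\beta_n|\tht-\thz|\qquad\text{for all }\tht\in U,
\end{equation}
where $\alpha_n:=|\bH_n(\thz)-\BSigma_0^{-1}|+\frac Cn\ssum w_iZ_i\eta_i$ and $\beta_n:=\frac Cn\ssum w_iZ_i$. Writing $w_i=1+\tau_nW_i$, we get from (\ref{L2}), (\ref{env}), (\ref{as}) and the Cauchy--Schwarz inequality that $E^*\beta_n=O(1)$ and
\[
E^*\alpha_n\le o(1)+C\Big(\frac1n\ssum Z_i^2\Big)^{1/2}\Big[\frac{\tau_n}{\sqrt n}+\Big(\frac1n\ssum\eta_i^2\Big)^{1/2}\Big]\to0 .
\]

With $P^*$-probability tending to one, both estimators lie in $U$. On that event, pass from $\thn$ to $\ths$ one coordinate at a time and apply the scalar mean value theorem to each component. This gives
\[
\frac1n\ssum w_i\big[\bphi_i(\ths)-\bphi_i(\thn)\big]=\tilde\bH_n(\ths-\thn),
\]
where each entry of $\tilde\bH_n$ is the corresponding entry of $\bH_n$ at some point of $U$ within distance $|\thn-\thz|+|\ths-\thz|$ of $\thz$. By (\ref{hess}), $\tilde\bH_n\to\BSigma_0^{-1}$ in $P^*$-probability. Because $\ssum w_i\bphi_i(\ths)=\mathbf 0=\ssum\bphi_i(\thn)$, the last display becomes
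\begin{equation}\label{lin}
\tilde\bH_n\,\frac{\sqrt n}{\tau_n}(\ths-\thn)=-\frac1{\sqrt n}\ssum W_i\bphi_i(\thn).
\end{equation}

\medskip\noindent{\it Step 3: The limit of $F_n^*$.} Fix a unit vector $\bb$, and put $a_i:=\bb^\tr\bphi_i(\thn)/\sqrt n$ and $u_i:=\bb^\tr\bphi_i(\thz)$. For large $n$, the normal equations give $\sum_ia_i=0$. By (\ref{as}), $\frac1n\ssum u_i^2\to v:=\sigma^2\bb^\tr\BSigma_0^{-1}\bb$. Convergence of these averages forces $u_n^2/n\to0$, and hence $\max_{i\le n}u_i^2/n\to0$. By the first bound in (\ref{env}),
\[
\ssum\Big(a_i-\frac{u_i}{\sqrt n}\Big)^2\le C|\thn-\thz|^2\,\frac1n\ssum Z_i^2\to0 .
\]
So $\sum_ia_i^2\to v$ and $\max_i|a_i|\to0$. By Lemma \ref{clt} and the Cram\'er--Wold device, the right side of (\ref{lin}) converges in law to ${\cal N}_p(\mathbf 0,\sigma^2\BSigma_0^{-1})$. Slutsky's theorem now gives
\[
\tau_n^{-1}\sqrt n(\ths-\thn)\Rightarrow{\cal N}_p(\mathbf 0,\sigma^2\BSigma_0).
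\]
Since $\BSigma_n(\thn)\to\BSigma_0$ by A.3, we conclude that ${\cal R}^*_{n,c}\Rightarrow{\cal N}(0,\sigma^2)$.

\medskip\noindent{\it Step 4: The limit of $F_n$.} The bound (\ref{hess}) also holds with all $w_i=1$, and then $\alpha_n\to0$ and $\beta_n=O(1)$ directly from (\ref{as}). The same mean value argument between $\thz$ and $\thn$ shows that, almost surely, for large $n$,
\begin{equation}\label{lin0}
\bar\bH_n\sqrt n(\thn-\thz)=\frac1{\sqrt n}\ssum\epsilon_i\nabla f_i(\thz),\qquad\text{with }\bar\bH_n\to\BSigma_0^{-1}.
\end{equation}
The errors are i.i.d.\ and $\max_{i\le n}|\nabla f_i(\thz)|=O(n^{1/4})$, so by A.2 and Lindeberg's theorem the right side converges in law to ${\cal N}_p(\mathbf 0,\sigma^2\BSigma_0^{-1})$. This proves (\ref{wu}), and hence ${\cal R}_{n,c}\Rightarrow{\cal N}(0,\sigma^2)$.

If $\sigma>0$, the common limit of $F_n$ and $F_n^*$ is continuous, so both converge to it uniformly by P\'olya's theorem. If $\sigma=0$, then (\ref{lin0}) gives $\thn=\thz$ for large $n$, and (\ref{lin}) gives $P^*(\ths=\thn)\to1$, so both converge uniformly to $I[u\ge0]$. In either case $\sup_u|F_n^*(u)-F_n(u)|\to0$ a.s. \qed

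\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Baxter, J., Jones, R., Lin, M. and Olsen, J. (2004). SLLN for weighted independent identically distributed random variables. {\it J. Theoret. Probab.} {\bf 17}, 165--181.

Bolthausen, E. (1984). An estimate of the remainder in a combinatorial central limit theorem. {\it Z. Wahrsch. Verw. Gebiete} {\bf 66}, 379--386.

Boukai, B. and Zhang, Y. (2018). Recycled least squares estimation in nonlinear regression. arXiv:1812.06167.

Boukai, B. and Zhang, Y. (2019). Recycled two-stage estimation in nonlinear mixed effects regression models. arXiv:1902.00917.

Chatterjee, S. and Bose, A. (2005). Generalized bootstrap for estimating equations. {\it Ann. Statist.} {\bf 33}, 414--436.

Cram\'er, H. (1946). {\it Mathematical Methods of Statistics}. Princeton University Press.

Efron, B. (1979). Bootstrap methods: another look at the jackknife. {\it Ann. Statist.} {\bf 7}, 1--26.

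H\'ajek, J. (1961). Some extensions of the Wald--Wolfowitz--Noether theorem. {\it Ann. Math. Statist.} {\bf 32}, 506--523.

Ho, S. T. and Chen, L. H. Y. (1978). An $L_p$ bound for the remainder in a combinatorial central limit theorem. {\it Ann. Probab.} {\bf 6}, 231--249.

Jennrich, R. I. (1969). Asymptotic properties of non-linear least squares estimators. {\it Ann. Math. Statist.} {\bf 40}, 633--643.

Lin, Z. and Han, F. (2026). Bootstrap consistency for general double/debiased machine learning estimators. arXiv:2604.17239.

Mason, D. M. and Newton, M. A. (1992). A rank statistics approach to the consistency of a general bootstrap. {\it Ann. Statist.} {\bf 20}, 1611--1624.

Pr{\ae}stgaard, J. and Wellner, J. A. (1993). Exchangeably weighted bootstraps of the general empirical process. {\it Ann. Probab.} {\bf 21}, 2053--2086.

Roos, B. (2020). On the accuracy in a combinatorial central limit theorem: the characteristic function method. arXiv:2004.11739.

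Rubin, D. B. (1981). The Bayesian bootstrap. {\it Ann. Statist.} {\bf 9}, 130--134.

Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. {\it Proc. Sixth Berkeley Symp. Math. Statist. Probab.} {\bf 2}, 583--602.

Tikhomirov, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. {\it Theory Probab. Appl.} {\bf 25}, 790--809.

Wu, C.-F. (1981). Asymptotic theory of nonlinear least squares estimation. {\it Ann. Statist.} {\bf 9}, 501--513.

\endgroup
\end{document}
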